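\documentclass[letterpaper,10pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,times}
\usepackage{hyperref}

\newcommand{\KL}{\operatorname{KL}}
\newcommand{\dhell}{\operatorname{d}_{\mathrm{Hell}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bGamma}{{\boldsymbol\Gamma}}
\newcommand{\btheta}{{\boldsymbol\theta}}
\newcommand{\bu}{{\boldsymbol u}}
\newcommand{\bv}{{\boldsymbol v}}
\newcommand{\by}{{\mathbf y}}
\newcommand{\pil}{\pi^{(\ell)}}
\newcommand{\pim}{\pi^{(m)}}
\newcommand{\piL}{\pi^{(L)}}
\newcommand{\cml}{c_{\mathrm{ML}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\pnorm}[1]{\|#1\|_{L^2(\pi_0)}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{A short proof of the cost complexity of multilevel Stein variational
gradient descent for Bayesian inverse problems}
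\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives a short proof of the theorem of Alsup, Venturi, and Peherstorfer on the costs of multilevel Stein variational gradient descent for Bayesian inverse problems. The proof rests on one elementary inequality, which describes how the Kullback--Leibler divergence from a fixed distribution to a posterior changes with the forward model. This inequality replaces the posterior stability lemma, the three-term decomposition, and the remainder estimate of the earlier proofs, and it gives smaller constants. Applying it also to a reflected forward model cancels the first-order model error. As a result, the envelope constant of the iterates drops out of the leading term of the costs, and with tighter tolerances the exponent in the cost bound is halved.
\end{abstract}

\section{Introduction}

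Posterior distributions of Bayesian inverse problems often involve a forward model that can only be solved numerically. In place of the posterior $\pi$, one then has approximations $\pi^{(1)},\pi^{(2)},\dots$ that become more accurate and more expensive with the level. Multilevel Stein variational gradient descent (MLSVGD), due to Alsup, Venturi, and Peherstorfer \cite{AVP}, runs Stein variational gradient descent (SVGD) \cite{LW} on these levels in turn and starts each run where the previous one ended. Suppose that the costs per unit time grow like $s^{\gamma\ell}$ with the level $\ell$ and that the model error decays like $s^{-\alpha\ell}$. The main theorem of that work \cite[Theorem~1]{AVP} bounds the mean-field costs of reaching Hellinger accuracy $\epsilon$ by an explicit multiple of $\epsilon^{-2\gamma/\alpha}$, which saves a factor $\log\epsilon^{-1}$ over the single-level bound.

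The difficulty lies in passing from one level to the next, because the Kullback--Leibler (KL) divergence has no triangle inequality. The proof in \cite{AVP} splits the divergence at the start of a level into the previous error, the divergence between two consecutive posteriors, and a remainder. The second term is handled by a stability lemma, which needs two-sided estimates of a ratio of normalizing constants, and the third by a separate calculation. We show that the splitting can be avoided.

\paragraph{Our contributions}
We provide \textbf{(1)} an inequality for changing the target, Proposition~\ref{prop:change}, that bounds both the discretization bias and the effect of switching levels; \textbf{(2)} a self-contained proof of \cite[Theorem~1]{AVP} for the same algorithm under the same assumptions, given in Theorem~\ref{thm:main}, which also accounts for the time spent on the first level; \textbf{(3)} as a by-product, the cost bound $O(\epsilon^{-\gamma/\alpha})$ for tighter tolerances.

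\paragraph{Related work on multilevel sampling}
The closest works are \cite{AVP} and its sequel \cite{AHPP}, which admits more general decay rates of SVGD and keeps the same splitting and stability lemma. We take the tolerances, the final level, and the geometric summation of the costs from these works. An abstract framework for removing the logarithmic factor is developed in \cite{WWZ}; it includes a multilevel Langevin sampler for strongly convex potentials whose KL error is controlled by the squared model error. A different multilevel SVGD, based on telescoping sums of particle systems, is analyzed in \cite{WZ}.

\paragraph{Related work on perturbations of the target}
Bounds on the KL divergence between two posteriors are given in \cite{MX,Sprungk}. Our first-order estimate is a one-sided form of the calculation behind them, carried out for an arbitrary distribution that is dominated by the prior. Tracking the divergence to a moving target is also common in the analysis of tempering; see, e.g., \cite{CKSV}. That the divergence between posteriors can decay at twice the rate of the model error was observed in \cite{BPL,YZ}. Our second-order estimate combines nonnegativity with a bound on second derivatives, as in Glaeser's inequality \cite{Glaeser}. It resembles the known inequality $\KL(\mu\|\eta)\le2\KL(\mu\|\nu)+\log(1+\chi^2(\nu\|\eta))$ (see, e.g., \cite[Appendix~B]{CCRZ}), which amounts to reflecting $\log\eta$ through $\log\nu$. However, an $L^2$ bound on the model error does not control the $\chi^2$ divergence. We reflect the forward model instead, which keeps the likelihood bounded. None of these results is used in our proofs.

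\section{Preliminaries: Posteriors and continuous MLSVGD}

Distributions on $\Theta\subset\R^d$ are identified with their densities. The KL divergence and the Hellinger distance $\dhell$ are recalled in Appendix~\ref{appx:defs}.

\subsection{A hierarchy of posteriors}

Fix a prior $\pi_0$, data $\by\in\R^q$, and a noise covariance $\bGamma$ with smallest eigenvalue $\gamma_{\min}>0$. A map $H:\Theta\to\R^q$ in $L^2(\pi_0)$ determines a misfit, a normalizing constant, and a posterior,
\[
\Phi_H=\tfrac12\|\bGamma^{-1/2}(H-\by)\|^2,\qquad
Z_H=\int e^{-\Phi_H}\dd\pi_0,\qquad
\pi_H=Z_H^{-1}e^{-\Phi_H}\pi_0 .
\]
Let $G_\infty=G$ be the parameter-to-observable map and let $G_1,G_2,\dots$ be its approximations. For $H=G_\ell$ we write $\Phi_\ell$, $Z_\ell$, and $\pil$, so that the target is $\pi=\pi^{(\infty)}$. As in \cite[Appendix~B]{AVP}, the constants $b_1,b_2>0$ are any numbers with
\begin{equation}
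\pnorm{\bGamma^{-1}(2\by-G_\ell-G_m)}\le b_1,\qquad Z_\ell^{-1}\le b_2,
\qquad \ell,m\in\N\cup\{\infty\};
\label{eq:b}
\end{equation}
see Appendix~\ref{appx:defs} for their existence. In particular, $\pil\le b_2\pi_0$.

\subsection{Continuous MLSVGD and assumptions for its cost complexity}

Mean-field SVGD with kernel $K$ and target $\pil$ is the evolution
\begin{equation}
\partial_t\nu_t(\btheta)=-\nabla\cdot\Big(\nu_t(\btheta)\,
\mathbb{E}_{\btheta'\sim\nu_t}\big[K(\btheta',\btheta)\nabla\log\pil(\btheta')
+\nabla_1K(\btheta',\btheta)\big]\Big).
\label{eq:svgd}
\end{equation}
MLSVGD starts from a distribution $\mu^{(0)}=\mu_0$. On level $\ell$, it evolves $\mu^{(\ell-1)}$ by \eqref{eq:svgd} for a finite time $T_\ell$, at costs $c_\ell$ per unit time, and obtains $\mu^{(\ell)}$. If it is stopped after level $L$, its output and costs are
\[
\mu^{\mathrm{ML}}=\mu^{(L)},\qquad \cml=\sum_{\ell=1}^Lc_\ell T_\ell .
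\]
The following are the hypotheses of \cite[Theorem~1]{AVP}, numbered 1, 3, 5, and 6 there. All constants are positive and independent of $\ell\in\N$, and $s>1$.

\begin{assumption}[Costs]\label{asm:costs}
$c_\ell\le c_0s^{\gamma\ell}$.
\end{assumption}

\begin{assumption}[Decay]\label{asm:decay}
Solutions of \eqref{eq:svgd} satisfy $\KL(\nu_t\|\pil)\le e^{-\lambda t}\KL(\nu_0\|\pil)$ for every $\nu_0$.
\end{assumption}

\begin{assumption}[Model error]\label{asm:model}
$\pnorm{G-G_\ell}\le b_0s^{-\alpha\ell}$.
\end{assumption}

\begin{assumption}[Envelope]\label{asm:envelope}
$\mu^{(\ell)}\le b_3\pi_0$.
\end{assumption}

The times are determined by tolerances $\tau_\ell>0$: the method leaves level $\ell$ once the divergence to $\pil$ is at most $\tau_\ell$. By Assumption~\ref{asm:decay},
\begin{equation}
\KL(\mu^{(\ell)}\|\pil)\le\tau_\ell,\qquad
T_\ell\le\frac1\lambda\log\max\Big\{1,\frac{\KL(\mu^{(\ell-1)}\|\pil)}{\tau_\ell}\Big\}.
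\label{eq:stop}
\end{equation}
We use nothing else about the dynamics. Thus $T_\ell$ may be the first time at which the tolerance is met, or the upper bound in \eqref{eq:stop}.

\section{Changing the target in the KL divergence}

The next proposition contains all the analysis that is needed.

\begin{proposition}\label{prop:change}
If $\mu$ is a probability density with $\mu\le b\,\pi_0$, then for all $\ell,m\in\N\cup\{\infty\}$
\begin{align}
\KL(\mu\|\pim)&\le\KL(\mu\|\pil)+\frac{b_1(b+b_2)}{2}\,\pnorm{G_m-G_\ell},
\label{eq:first}\\
\KL(\mu\|\pim)&\le2\KL(\mu\|\pil)+\frac{b+b_2}{\gamma_{\min}}\,\pnorm{G_m-G_\ell}^2 .
\label{eq:second}
\end{align}
\end{proposition}

\begin{proof}
For $H\in L^2(\pi_0)$ we have $\KL(\mu\|\pi_H)=\KL(\mu\|\pi_0)+\int\Phi_H\dd\mu+\log Z_H$, and each term is finite because $\mu\le b\pi_0$. Subtracting the case $H=G_\ell$ and using $\log x\le x-1$ for $x=Z_H/Z_\ell$ gives
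\begin{equation}
\KL(\mu\|\pi_H)-\KL(\mu\|\pil)\le
\int(\Phi_H-\Phi_\ell)\dd\mu+\frac1{Z_\ell}\int\big(e^{-\Phi_H}-e^{-\Phi_\ell}\big)\dd\pi_0 .
\label{eq:key}
\end{equation}
Take $H=G_m$. Since $e^{-x}$ is $1$-Lipschitz for $x\ge0$, both integrands are at most
\[
|\Phi_m-\Phi_\ell|=\tfrac12\big|\langle G_m-G_\ell,\ \bGamma^{-1}(2\by-G_\ell-G_m)\rangle\big| .
\]
Now \eqref{eq:first} follows from $\mu\le b\pi_0$, the Cauchy--Schwarz inequality, and \eqref{eq:b}.

For \eqref{eq:second}, add \eqref{eq:key} for $H=G_m$ and for the reflected model $H=2G_\ell-G_m$. With $\bu=\bGamma^{-1/2}(G_\ell-\by)$ and $\bv=\bGamma^{-1/2}(G_m-G_\ell)$, the two integrands become
\[
f(\bu+\bv)+f(\bu-\bv)-2f(\bu)\qquad\text{for}\qquad
f(\bu)=\tfrac12\|\bu\|^2\quad\text{and}\quad f(\bu)=e^{-\|\bu\|^2/2}.
\]
The Hessians of these functions are $I$ and $e^{-\|\bu\|^2/2}(\bu\bu^T-I)\preceq I$. Hence both integrands are at most $\|\bv\|^2\le\|G_m-G_\ell\|^2/\gamma_{\min}$. Dropping the nonnegative term $\KL(\mu\|\pi_{2G_\ell-G_m})$ on the left gives \eqref{eq:second}.
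\end{proof}

\section{Cost complexity of MLSVGD for Bayesian inverse problems}

We use the tolerances and the final level of \cite{AVP},
\begin{equation}
k_1=\tfrac32b_0b_1b_2,\qquad \tau_\ell=k_1s^{-\alpha\ell},\qquad
L=\Big\lceil\frac1\alpha\log_s\frac{2k_1}{\epsilon^2}\Big\rceil ,
\label{eq:schedule}
\end{equation}
where $0<\epsilon<\sqrt{2k_1}$ so that $L\ge1$. The times $T_\ell$ do not depend on $\epsilon$. The cost bounds are products of a time per level and a sum of costs over the levels, for which we write
\[
t(a)=\frac1\lambda\log\big(s^\alpha+(1+s^\alpha)a\big),\qquad
W(\epsilon)=\frac{c_0s^{2\gamma}}{s^\gamma-1}\Big(\frac{\sqrt{2k_1}}{\epsilon}\Big)^{2\gamma/\alpha}.
\]

\begin{theorem}\label{thm:main}
If Assumptions~\ref{asm:costs}--\ref{asm:envelope} hold, then MLSVGD with \eqref{eq:schedule} has the following properties.
\begin{enumerate}
\item[(i)] $\KL(\pil\|\pi)\le k_1s^{-\alpha\ell}$ for $\ell\ge1$ and $\KL(\pi^{(\ell-1)}\|\pil)\le k_1(1+s^\alpha)s^{-\alpha\ell}$ for $\ell\ge2$. The output satisfies $\dhell(\mu^{\mathrm{ML}},\pi)\le\epsilon$.
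\item[(ii)] For every $\epsilon\in(0,\sqrt{2k_1})$ and every $a\ge\frac13+\frac{b_3}{3b_2}$,
\begin{equation}
\cml\le t(a)\,W(\epsilon)+c_1\max\{0,\,T_1-t(a)\}.
\label{eq:all}
\end{equation}
\item[(iii)] There is $\epsilon_0>0$ such that $\cml\le t(4/3)\,W(\epsilon)$ for all $\epsilon\le\epsilon_0$. In particular, for these $\epsilon$,
\begin{equation}
\cml\le\frac{c_0s^{2\gamma}}{\lambda\gamma\log(s)}
\log\Big(s^\alpha+(1+s^\alpha)\Big(\frac43+\frac{b_3}{3b_1b_2}\Big)\Big)
\Big(\frac{\sqrt{3b_1b_2b_0}}{\epsilon}\Big)^{2\gamma/\alpha}.
\label{eq:printed}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
By Assumption~\ref{asm:model}, $\pnorm{G_\ell-G_{\ell-1}}\le b_0(1+s^\alpha)s^{-\alpha\ell}$ for $\ell\ge2$.

(i) Inequality \eqref{eq:first} with $\mu=\pil$ and $b=b_2$ reads $\KL(\pil\|\pim)\le b_1b_2\pnorm{G_m-G_\ell}$, which gives both KL bounds. Thus $\KL(\mu^{(L)}\|\piL)$ and $\KL(\piL\|\pi)$ are at most $\tau_L\le\epsilon^2/2$. Because $2\dhell^2\le\KL$, the two corresponding Hellinger distances are at most $\epsilon/2$, and the triangle inequality applies.

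(ii) Let $\ell\ge2$. Inequality \eqref{eq:first} for the levels $\ell-1$ and $\ell$, with $\mu=\mu^{(\ell-1)}$ and $b=b_3$, gives
\[
\frac{\KL(\mu^{(\ell-1)}\|\pil)}{\tau_\ell}
\le\frac{\tau_{\ell-1}}{\tau_\ell}+\frac{b_0b_1(b_2+b_3)(1+s^\alpha)}{2k_1}
=s^\alpha+(1+s^\alpha)\frac{b_2+b_3}{3b_2}.
\]
So $T_\ell\le t(a)$ by \eqref{eq:stop}. This proves \eqref{eq:all}, because Assumption~\ref{asm:costs} and $s^{\alpha(L-1)}\le2k_1/\epsilon^2$ imply
\begin{equation}
\sum_{\ell=1}^Lc_\ell\le\frac{c_0s^{\gamma(L+1)}}{s^\gamma-1}\le W(\epsilon).
\label{eq:sum}
\end{equation}

(iii) With \eqref{eq:second} in place of \eqref{eq:first}, the same ratio satisfies
\[
\frac{\KL(\mu^{(\ell-1)}\|\pil)}{\tau_\ell}
\le2s^\alpha+\frac{b_0^2(b_2+b_3)(1+s^\alpha)^2}{\gamma_{\min}k_1}\,s^{-\alpha\ell}.
\]
From some level $\ell_0\ge2$ on, the right side is at most $2s^\alpha+1$, and then $T_\ell\le t(1)$. By \eqref{eq:sum},
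\[
\cml\le\sum_{\ell<\ell_0}c_\ell T_\ell+t(1)\,W(\epsilon).
\]
The sum does not depend on $\epsilon$, so it is at most $(t(4/3)-t(1))\,W(\epsilon)$ for small $\epsilon$. Finally, \eqref{eq:printed} follows because $t$ is increasing and $s^\gamma-1\ge\gamma\log s$.
\end{proof}

\paragraph{Discussion of the constants}
Part (i) consists of the bounds between posteriors in Assumptions~2 and~4 of \cite{AVP}, with the same constants. They are obtained here on all levels, whereas the stability lemma of \cite{AVP} is stated for sufficiently large ones. The bound \eqref{eq:printed} is the formula printed in \cite[Theorem~1]{AVP}, and (iii) shows that its term containing $b_3$ can be deleted.

The derivation of that formula in \cite{AVP} omits a factor $b_1$ next to $b_3$ in the last line of the remainder estimate. With this factor restored, it leads to $a=\frac43+\frac{b_3}{3b_2}$. The later statement \cite[Proposition~5]{AHPP}, specialized to exponential decay, has $a=4+3b_3/b_2$. Part (ii) covers and improves both values. Hence \eqref{eq:first} alone recovers what these two arguments establish under Assumptions~\ref{asm:costs}--\ref{asm:envelope}. The reflection is needed in Theorem~\ref{thm:main} only to reach the printed constant.

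\paragraph{Discussion of the initial distribution}
The earlier proofs apply their bound on $T_\ell$ also to $\ell=1$, where no previous level has prepared the initial distribution. They therefore presuppose $T_1\le t(a)$. In that case the last term of \eqref{eq:all} vanishes, and (ii) is their conclusion for the whole range of $\epsilon$. For a general $\mu_0$, we either keep that term, as in (ii), or take $\epsilon$ small, as in (iii).

We do not claim \eqref{eq:printed} for all $\epsilon$ and all $\mu_0$ at once. If all levels are exact and equally expensive, then every $b_0>0$ is admissible, and choosing $b_0$ proportional to $\epsilon^2$ makes the right side of \eqref{eq:printed} a constant. Such a claim would then say that SVGD attains every accuracy within a fixed time, which exponential decay does not provide.

\begin{remark}
Assumption~2 of \cite{AVP} also contains the clause $\sup_\ell\KL(\mu_0\|\pil)<\infty$. This is a condition on $\mu_0$, which is not derived in \cite{AVP} and is not used above. It holds as soon as the envelope bound includes $\mu_0$: then $\KL(\mu_0\|\pi^{(1)})$ is finite, and \eqref{eq:first} with $\mu=\mu_0$ and $\ell=1$ gives a bound that is uniform in $m$.
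\end{remark}

\begin{remark}
Inequality \eqref{eq:second} shows that the tolerances \eqref{eq:schedule} decay more slowly than the bias. Matching the two halves the exponent of $\epsilon^{-1}$; see Proposition~\ref{prop:half} in Appendix~\ref{appx:half}.
\end{remark}

\section{Conclusions}

The cost bound for MLSVGD follows from the inequality \eqref{eq:key} and a geometric sum. Applied to a posterior, the inequality bounds the bias, and applied to an iterate, it bounds the time needed on the next level. Since SVGD enters only through \eqref{eq:stop}, the proof applies to any sampler that satisfies the decay and envelope assumptions. As in \cite{AVP}, these two properties are hypotheses and the analysis is confined to the mean-field limit in continuous time; see \cite{DNS,CSW} for kernels for which exponential decay fails or holds.

\appendix

\section{Divergences and constants}\label{appx:defs}

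For probability densities $\mu$ and $\eta$,
\[
\KL(\mu\|\eta)=\int\mu\log\frac\mu\eta\dd\btheta,\qquad
\dhell(\mu,\eta)^2=\frac12\int(\sqrt\mu-\sqrt\eta)^2\dd\btheta .
\]
The bound $\log x\le x-1$ for $x=\sqrt{\eta/\mu}$ gives the standard inequality
\[
\KL(\mu\|\eta)\ge2-2\int\sqrt{\mu\eta}\dd\btheta=2\dhell(\mu,\eta)^2 .
\]
Under Assumption~\ref{asm:model}, a finite $b_1$ in \eqref{eq:b} exists exactly when $G\in L^2(\pi_0)$, so this integrability is also part of the setting of \cite{AVP}. The maps $G_\ell$ are then bounded in $L^2(\pi_0)$, and Jensen's inequality $Z_\ell^{-1}\le\exp\int\Phi_\ell\dd\pi_0$ shows that a finite $b_2$ exists. If \eqref{eq:b} holds on the finite levels, then it holds on the level $\infty$ with the same constants, because $G_\ell\to G$ in $L^2(\pi_0)$ and hence $Z_\ell\to Z_\infty$.

\section{Proposition~\ref{prop:half} and proof}\label{appx:half}

This appendix is not needed for Theorem~\ref{thm:main}.

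\begin{proposition}\label{prop:half}
Let $k=2b_0^2b_2/\gamma_{\min}$ and $0<\epsilon<\sqrt{2k}$. Run MLSVGD with $\tau_\ell=ks^{-2\alpha\ell}$ and $L=\lceil\alpha^{-1}\log_s(\sqrt{2k}/\epsilon)\rceil$. If Assumptions~\ref{asm:costs}--\ref{asm:envelope} hold for this run, then $\dhell(\mu^{\mathrm{ML}},\pi)\le\epsilon$ and
\[
\cml\le c_1T_1+\frac{c_0s^{2\gamma}}{\lambda(s^\gamma-1)}
\log\Big(2s^{2\alpha}+(1+s^\alpha)^2\,\frac{b_2+b_3}{2b_2}\Big)
\Big(\frac{\sqrt{2k}}{\epsilon}\Big)^{\gamma/\alpha},
\]
where $T_1$ does not depend on $\epsilon$.
\end{proposition}

\begin{proof}
Inequality \eqref{eq:second} for the levels $L$ and $\infty$, with $\mu=\piL$ and $b=b_2$, gives $\KL(\piL\|\pi)\le\tau_L\le\epsilon^2/2$. The accuracy follows as in Theorem~\ref{thm:main}(i). For $\ell\ge2$, inequality \eqref{eq:second} for the levels $\ell-1$ and $\ell$, with $\mu=\mu^{(\ell-1)}$ and $b=b_3$, gives
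\[
\frac{\KL(\mu^{(\ell-1)}\|\pil)}{\tau_\ell}\le2s^{2\alpha}+(1+s^\alpha)^2\,\frac{b_2+b_3}{2b_2}.
\]
Insert this into \eqref{eq:stop}, and sum over the levels using the first inequality of \eqref{eq:sum} and $s^{\alpha(L-1)}\le\sqrt{2k}/\epsilon$.
\end{proof}

\end{document}
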